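# Online Optimization: Competing with Rough Dynamic Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Rakhlin, Shahrampour and Sridharan bounded dynamic regret through the error of a gradient predictor, the path length of the minimizers, and the variability of the losses. Their method must see each loss in full, and it loses a logarithmic factor. We give a method that sees one subgradient per round and attains their bound without the logarithm, for every comparator sequence and every partition of the horizon at once. It also satisfies a chaining bound that replaces path length by the oscillation of the comparator at all scales, which can be better by a power of the horizon. Lower bounds match both guarantees up to constants. As applications, we obtain the minimax rate against comparators of bounded $p$-variation for every $p\ge1$, and a localized gradient-variation bound.

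## I. Introduction

We study online convex optimization against a moving benchmark. In round $t=1,\dots,T$, a learner picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$. It pays $f_t(x_t)$ for a continuous convex $f_t$ chosen by an adversary, and is shown a subgradient $\nabla_t$ of $f_t$ at $x_t$. Its *dynamic regret* against $u=(u_1,\dots,u_T)\in\mathcal X^T$ is

$$\mathbf{Reg}^d_T(u)\triangleq\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$

Three quantities are commonly used to describe how hard an instance is: the path length [2], the temporal variability [3], and the error of a sequence of gradient predictions $M_t$ [4]:

$$C_T(u)\triangleq\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|,\qquad D_T\triangleq\sum_{t=1}^T\|\nabla_t-M_t\|_*^2 .$$

When the argument $u$ is omitted, $u_t$ is a minimizer $x_t^*$ of $f_t$. Jadbabaie et al. [1, Theorem 3] combined the three quantities in the bound

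$$\mathbf{Reg}^d_T\le\tilde{\mathcal O}\Big(\sqrt{D_T+1}+\min\big\{\sqrt{(D_T+1)C_T},\ ((D_T+1)TV_T)^{1/3}\big\}\Big).\tag{1}$$

Their algorithm computes $C_T$ and $V_T$ as it runs, so it needs the whole of each $f_t$. It also needs a Lipschitz Bregman divergence. Later work, reviewed in Section II-B, has improved several aspects of (1) separately.

Our first contribution is a bound in terms of a finer measure than path length. For a tolerance $\epsilon$, cut the horizon into intervals $I$ on which the comparator oscillates by at most $\epsilon$. Charge each interval $\sqrt{D_I}$, where $D_I$ is the squared prediction error inside it. We show that regret is bounded by the cheapest total charge, integrated over $\epsilon$. There is no logarithmic factor and no Lipschitz condition on the divergence. The same algorithm satisfies (1) without the logarithm, in a form localized to any partition of the horizon. It uses one subgradient per round and knows neither $T$ nor a bound on the gradients.

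The second contribution is optimality. The integral gives the minimax regret for every prescribed pattern of oscillations and errors. We also determine the minimax regret under joint budgets on $C_T$, $D_T$ and $V_T$ with *exact* first-order feedback. The lower bound of [3] relies on noise.

Finally, we apply the results to comparators of bounded $p$-variation, where the rate changes form at $p=2$, and to settings in which the learner knows more about the losses.

## II. Preliminaries and Problem Formulation

### A. Notation

Fix a compact convex set $\mathcal K\supseteq\mathcal X$ and a function $\mathcal R$ that is 1-strongly convex on $\mathcal K$ with respect to $\|\cdot\|$. Let $\|\cdot\|_*$ be the dual norm and $\mathcal D$ the Bregman divergence of $\mathcal R$. Fix a center $x_0\in\mathcal K$ and a radius $R>0$ with

$$\mathcal D(x,x_0)\le R^2\qquad\text{for all }x\in\mathcal K.$$

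Then $\mathcal K$ has diameter at most $2\sqrt2R$. We assume either that $\mathcal R$ is differentiable near $\mathcal K$, or that $\mathcal R$ is the negative entropy on the simplex $\mathcal K$ and $x_0$ is uniform.

Let $\gamma\in(0,\infty]$ satisfy $\mathcal D(x,z)-\mathcal D(y,z)\le\gamma\|x-y\|$ on $\mathcal K$. Bounds containing $\gamma$ are void when $\gamma=\infty$. The setting of [1] is $\mathcal K=\mathcal X$, $\gamma<\infty$ and $R^2=\sup_{x,y}\mathcal D(x,y)$.

Before round $t$ the learner holds a predicted loss $\hat f_t$, convex on $\mathcal X$ and differentiable near it, and we set $M_t\triangleq\nabla\hat f_t(x_t)$. A predictable sequence in the sense of [1], [4] is the case $\hat f_t=\langle M_t,\cdot\rangle$.

A *partition* $\mathcal P$ divides $[T]=\{1,\dots,T\}$ into intervals, called cells. For an interval $I$, the sums $C_I(u)$, $V_I$ and $D_I$ keep only the terms whose indices all lie in $I$. The *cost* of a partition is

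$$L(\mathcal P)\triangleq\sum_{I\in\mathcal P}\sqrt{D_I}.$$

Oscillation is measured by $|w|_{\mathcal K}\triangleq\inf\{r\ge0:w\in r(\mathcal K-\mathcal K)\}$, in which $\mathcal K$ has diameter at most one. This equals $\|w\|_2/(2r)$ when $\mathcal K$ is a Euclidean ball of radius $r$, and $\|w\|_1/2$ on the simplex. Call $\mathcal P$ *$\epsilon$-flat* for $u$ if $|u_s-u_t|_{\mathcal K}\le\epsilon$ whenever $s$ and $t$ share a cell. Our complexity measure is

$$\Gamma_T(u)\triangleq\int_0^1\Lambda_\epsilon(u)\,d\epsilon,\qquad \Lambda_\epsilon(u)\triangleq\min\{L(\mathcal P):\mathcal P\text{ is }\epsilon\text{-flat for }u\}.\tag{2}$$

It is an analogue of Dudley's entropy integral. The letter $c$ denotes universal constants.

### B. Comparing with existing regret bounds

The table suppresses the dependence on $R$ and $\gamma$. Bounds involving $\mathcal P$ hold for all partitions simultaneously.

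| Reference | Comparator | Regret rate |
|---|---|---|
| [1] | minimizers | the bound (1) |
| [5] | any | $\mathcal O\big(\sqrt{T(1+C_T(u))}\big)$ |
| [6] | minimizers | $\tilde{\mathcal O}\big(\sqrt T+T^{2/3}V_T^{1/3}\big)$ |
| [7] | any | $\mathcal O\big(\sqrt{(1+C_T(u)+D_T)(1+C_T(u))}\big)$ |
| [8] | any | $\tilde{\mathcal O}\big(\sum_{I\in\mathcal P}\sqrt{(1+C_I(u))(1+C_I(u)+D_I)}\big)$, for $M_t=0$ |
| [10] | any | $\mathcal O\big(\sum_{I\in\mathcal P}\sqrt{(1+C_I(u))\lvert I\rvert}\big)$ |
| This paper | any | $\mathcal O\big(1+\sum_{I\in\mathcal P}\big[\sqrt{D_I}+\min\{\sqrt{D_IC_I(u)},(D_I\lvert I\rvert V_I)^{1/3}\}\big]\big)$ |
| This paper | any | $\mathcal O\big(1+\Gamma_T(u)\big)$ |

The closest result is the RESET algorithm of Pasteris et al. [10]. It removes logarithms for all partitions by mixing two actions at each node of a segment tree. We borrow that recursion. RESET uses a known horizon and loss range, and pays for the length of a cell whatever the prediction error. Interval bounds that do adapt to the data [8], [9] carry logarithmic factors.

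Luo and Schapire [13] wrote a moving comparator on the simplex as a combination of interval comparators. Two recent papers [11], [12] extend this to Euclidean sets by enlarging the domain, and derive bounds in terms of path length and, in [12], higher differences. We use the same kind of enlargement with a multiscale decomposition.

Chaining is well established in online regression with scalar predictions [15], [16]. The wavelet method of [14] can also exploit multiscale structure, in Euclidean space and up to polylogarithmic factors. That method adapts to the magnitude of the comparator and allows unbounded domains, which ours does not.

### C. Comparison of oscillation and path length

Corollary 7 with $p=1$ shows that $\Gamma_T$ recovers the Euclidean path-length rates in the table. Two examples with $\mathcal X=\mathcal K=[-1,1]$ show that it can be much smaller.

First, let $D_T=T$ and $|u_t-u_s|\le(|t-s|/T)^\alpha$ for some $\alpha\in(1/2,1)$. There is an $\epsilon$-flat partition with at most $1+\epsilon^{-1/\alpha}$ cells. Hence $\Gamma_T(u)=\mathcal O(\sqrt T)$, the rate for a *fixed* comparator. The path length can be of order $T^{1-\alpha}$, and then $\sqrt{TC_T(u)}$ is of order $T^{1-\alpha/2}$. Applying a path-length bound to an interpolant with $n$ knots gives $\sqrt{Tn^{1-\alpha}}+Tn^{-\alpha}$, which is still at least of order $T^{1/(1+\alpha)}$.

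Second, let the predictions have unit error in the first half of the game, while $u$ stays still. Let them be exact in the second half, while $u$ alternates between $\pm1$. Then $\Gamma_T(u)=\sqrt{T/2}$, whereas $\sqrt{D_TC_T(u)}$ and the bound of [10] are linear in $T$.

## III. Main Results

### A. Optimistic Mirror Descent with prices

Our building block, a *tracker*, is Optimistic Mirror Descent [4] with the stabilization of [18]. A tracker created after round $s\ge0$ starts from $\hat w_s=x_0$ and $\beta_s=(s+1)^{-2}/R$. In round $t>s$ it answers any hint $m$ with a point and a nonnegative *price*:

$$w(m)=\operatorname*{argmin}_{w\in\mathcal K}\big\{\langle m,w\rangle+\beta_{t-1}\mathcal D(w,\hat w_{t-1})\big\},\qquad \kappa(m)=\beta_{t-1}\mathcal D(w(m),\hat w_{t-1}).\tag{3}$$

One hint $m_t$ is selected, giving $w_t$ and $\kappa_t$. The tracker then receives a loss vector $\ell_t$ and a number $\sigma_t\ge\max\{\|\ell_t-m_t\|_*,\,t^{-2}\}$. It sets $\beta_t=R^{-1}\big(\sum_{r=s+1}^t\sigma_r^2\big)^{1/2}$ and

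$$\hat w_t=\operatorname*{argmin}_{w\in\mathcal K}\big\{\langle\ell_t,w\rangle+\beta_{t-1}\mathcal D(w,\hat w_{t-1})+(\beta_t-\beta_{t-1})\mathcal D(w,x_0)\big\}.\tag{4}$$

The usual regret bound survives if the tracker also pays its prices. Write $S_I\triangleq\sum_{t\in I}\sigma_t^2$.

**Lemma 1.** *For $I=\{s+1,\dots,e\}$ and any comparators $u_t\in\mathcal K$,*

$$\sum_{t\in I}\big(\langle\ell_t,w_t-u_t\rangle+\kappa_t\big)\le\Big(5R+\frac{\gamma C_I(u)}R\Big)\sqrt{S_I}.$$

*If $u$ is constant on $I$, the term containing $\gamma$ is absent, even when $\gamma=\infty$.*

### B. The Stacked Optimistic Mirror Descent algorithm

The algorithm works in the enlarged set

$$\mathcal Y\triangleq4\mathcal K-3\mathcal K=\mathcal K+3(\mathcal K-\mathcal K),$$

whose diameter is at most $20R$. It keeps a stack of *modules*, each made of three trackers. Two of them live on $\mathcal K$. The third, a weight tracker, lives on $[0,1]$ with norm $20R|\lambda|$, regularizer $200R^2\lambda^2$, center $1/2$ and radius $8R$.

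A hint $m$ is processed from the top of the stack to the bottom. Each module does the following.

- Its two trackers on $\mathcal K$ answer the hints $m$ and $-m$ with $(a,\kappa^a)$ and $(b,\kappa^b)$. Its *base pair* is $(y,\nu)=(4a-3b,\ 4\kappa^a+3\kappa^b)$.
- Its *input pair* $(z',\pi')$ is the output of the module above it. The top module uses its own base pair.
- Its weight tracker answers the scalar hint $\langle m,z'-y\rangle+\pi'-\nu$ with $(\lambda,\kappa^\lambda)$.
- Its *output* is $z=(1-\lambda)y+\lambda z'\in\mathcal Y$, with price $\pi=(1-\lambda)\nu+\lambda\pi'+\kappa^\lambda\ge0$.

Let $(z_t(m),\pi_t(m))$ be the output of the bottom module in round $t$, and put $\phi_t(m)\triangleq\langle m,z_t(m)\rangle+\pi_t(m)$.

To *update* a module, we give its three trackers the losses $\ell_t$, $-\ell_t$ and $\langle\ell_t,z'-y\rangle+\pi'-\nu$, with all pairs evaluated at $m_t$. All three use the same $\sigma_t$. This is valid for the weight tracker because $\|z'-y\|\le20R$.

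> **Algorithm 1: Stacked Optimistic Mirror Descent (SOMD)**
>
> Set $\tau_0=0$. The stack holds one new module, numbered $0$, of rank $+\infty$. For $t=1,2,\dots$:
>
> 1. Choose $m_t\in\mathbb R^d$ to maximize $\Psi_t(m)\triangleq\phi_t(m)-\max_{x\in\mathcal X}\{\langle m,x\rangle-\hat f_t(x)\}$.
> 2. Play $x_t=z_t(m_t)$ and observe $\nabla_t$.
> 3. Update every module with $\ell_t=m_t+\nabla_t-M_t$ and $\sigma_t=\|\nabla_t-M_t\|_*+t^{-2}$.
> 4. Set $\tau_t=\tau_{t-1}+\sigma_t^2$. Let $h_t$ be the largest $i\in\mathbb Z$ such that $(\tau_{t-1},\tau_t]$ contains a multiple of $2^i$.
> 5. Remove all modules of rank below $h_t$. Push a new module, numbered $t$, of rank $h_t$.

Steps 4 and 5 measure time by accumulated prediction error. Restart times driven by the data appear in [17], [9]. Our clock may jump by an arbitrary amount in a single round.

Step 1 keeps the action in $\mathcal X$. It adds the same normal vector to the hint and to the loss, so the prediction error does not change. Related treatments of constraints appear in [19]–[21], and our prices resemble the correction terms of [7]. Here the prices make the search for this vector a concave maximization.

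**Lemma 2.** *The function $\Psi_t$ is concave and attains its maximum. Any maximizer gives $x_t\in\mathcal X$ and*

$$f_t(x_t)-f_t(x)\le\langle\ell_t,x_t-x\rangle\qquad\text{for all }x\in\mathcal X.$$

**Lemma 3.** *Let $v\in\mathcal Y^T$ and let $\mathcal P$ be a partition. Suppose that on each cell $I$, either $v$ is constant, or $v$ lies in $\mathcal K$ and $\gamma C_I(v)\le R^2$. Then, with $c_0=3620$,*

$$\sum_{t=1}^T\big(\langle\ell_t,z_t(m_t)-v_t\rangle+\pi_t(m_t)\big)\le c_0R\,\big(2+L(\mathcal P)\big).$$

*This holds however the hints $m_t$ are chosen. After round $t$ the stack has $\mathcal O(\log(2+t+D_t))$ modules.*

These lemmas lead to the main result.

**Theorem 4.** *For every $T$ and every $u\in\mathcal X^T$, SOMD satisfies*

$$\mathbf{Reg}^d_T(u)\le cR\,\big(1+\Gamma_T(u)\big).\tag{5}$$

*It also satisfies, for every partition $\mathcal P$,*

$$\mathbf{Reg}^d_T(u)\le cR+c\sum_{I\in\mathcal P}\Big(R\sqrt{D_I}+\min\Big\{\sqrt{\gamma D_IC_I(u)},\ \big(R^2D_I|I|V_I\big)^{1/3}\Big\}\Big).\tag{6}$$

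Some special cases follow, with $R$, $\gamma$ and the additive constant suppressed.

| Comparator | Rate |
|---|---|
| the minimizers | $\sqrt{D_T}+\min\{\sqrt{D_TC_T},(D_TTV_T)^{1/3}\}$ |
| arbitrary | $\sqrt{D_T(1+C_T(u))}$ |
| constant on the cells of $\mathcal P$ | $\sum_{I\in\mathcal P}\sqrt{D_I}$ |
| Hölder of order $\alpha>1/2$, as in Section II-C | $\sqrt{D_T}$ |

We add three remarks.

- The first row is (1) without its logarithm and with weaker feedback. In (6) the minimum is taken cell by cell, so the bound can use path length in one period and variability in another.
- Bound (5) does not involve $\gamma$. For $d$ experts it applies with $R=\sqrt{\log d}$ and errors measured in $\ell_\infty$, with no factor of $\log T$.
- Step 1 is assumed to be solved exactly. Evaluating $\phi_t$ and its gradient takes three mirror steps per module and no access to $f_t$. The constants have not been optimized.

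### C. Optimality

The first lower bound shows that SOMD is minimax optimal, up to constants, for all oscillation patterns at once.

**Proposition 5.** *Let $\mathcal X=\mathcal K=[-1,1]$ and $M_t=0$. Fix numbers $g_t\ge0$ and partitions $\mathcal Q_1,\mathcal Q_2,\dots$, each refining the previous one. Consider the losses $f_t(x)=\pm g_tx$, and let*

$$\mathcal U=\{u:\mathcal Q_j\text{ is }2^{-j}\text{-flat for }u\text{ for all }j\},\qquad Q=\sum_{j\ge1}2^{-j}L(\mathcal Q_j).$$

*Then $\Gamma_T\le Q$ on $\mathcal U$. For every randomized learner, even one that knows $\mathcal U$ and the $g_t$, some choice of signs gives $\mathbb E\sup_{u\in\mathcal U}\mathbf{Reg}^d_T(u)\ge Q/\sqrt2$.*

The second lower bound concerns the three measures in (1).

**Proposition 6.** *For all $T\ge1$ and $C,D,V>0$ there is a dimension $d\le4T$ with the following property. Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$ and let $M_t=0$. For every randomized learner that observes only $f_t(x_t)$ and $\nabla_t$, there are losses with unique minimizers, and a choice of subgradients, such that $C_T\le C$, $D_T=D$, $V_T\le V$ and*

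$$\mathbb E\,\mathbf{Reg}^d_T\ge\frac1{12}\Big(\sqrt D+\min\big\{\sqrt{DT},\ \sqrt{DC},\ (DTV)^{1/3}\big\}\Big).$$

For $D\ge1$ this matches (6), applied with one cell or with $T$ cells. The dimension-free minimax rate under first-order feedback is therefore determined up to a constant.

## IV. Applications

### A. Competing with comparators of bounded $p$-variation

For $p\ge1$ define

$$W_p(u)\triangleq\max_{t_0<\dots<t_n}\sum_{i=1}^n|u_{t_i}-u_{t_{i-1}}|_{\mathcal K}^p,\qquad 
\Phi_p(W)\triangleq\begin{cases}\sqrt W,&1\le p<2,\\ \sqrt W\log(eT/W),&p=2,\\ W^{1/p}\,T^{1/2-1/p},&p>2,\end{cases}$$

with $\Phi_p(0)=0$. Thus $W_1$ is the path length in $|\cdot|_{\mathcal K}$, and $W_p$ is nonincreasing in $p$.

**Corollary 7.** *There are constants $c_p$, depending only on $p$, such that for all $p\ge1$ and all $u$, SOMD satisfies*

$$\mathbf{Reg}^d_T(u)\le c_pR\Big(1+\sqrt{D_T}\,\big(1+\Phi_p(W_p(u))\big)\Big).$$

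*Conversely, let $1\le W\le T$ and $D>0$. On $[-1,1]$, every learner faces linear losses with $D_T=D$ for which $\mathbb E\sup_{W_p(u)\le W}\mathbf{Reg}^d_T(u)\ge c\sqrt D\,\Phi_p(W)$.*

So path length may be replaced by $p$-variation for any fixed $p<2$ at the cost of a constant, and the logarithm at $p=2$ is necessary. Flat partitions can be concatenated, so $\Gamma_T$ is at most the sum of the corresponding integrals over the cells of any partition. The upper bound therefore localizes in the same way as (6).

### B. Smooth losses and full information

Suppose that $\gamma<\infty$ and that $\|\nabla f_t(x)-\nabla f_t(y)\|_*\le H\|x-y\|$ on $\mathcal X$. With $f_0=0$ and $\nabla_0=0$, let

$$G_I\triangleq\sum_{t\in I}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2.$$

We use the movement penalty of Yu and Zhao [23]. Run SOMD with $\hat f_t(x)=\langle\nabla_{t-1},x\rangle+H\mathcal D(x,x_{t-1})$, and feed it $\nabla_t+H(\nabla\mathcal R(x_t)-\nabla\mathcal R(x_{t-1}))$ in place of $\nabla_t$.

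**Corollary 8.** *For every $u$ and every partition $\mathcal P$, this learner satisfies*

$$\mathbf{Reg}^d_T(u)\le cR+c\sum_{I\in\mathcal P}\sqrt{(R^2+\gamma C_I(u))\,G_I}+cH\big(R^2|\mathcal P|+\gamma C_T(u)\big).$$

The case of one cell is the gradient-variation rate of [7], [23].

SOMD can also be made to compete with a given strategy. Let $q_t\in\mathcal X$ be known before round $t$. Beneath module $0$, place a permanent module whose base pair is $(q_t,0)$.

**Corollary 9.** *The modified algorithm satisfies Theorem 4, and also $\mathbf{Reg}^d_T(q)\le cR\sqrt{1+D_T}$.*

If each $f_t$ is revealed in full, as in [1], take $q_t=x^*_{t-1}$ for $t\ge2$. The learner then keeps (5) and (6), and also has

$$\mathbf{Reg}^d_T\le cR\sqrt{1+D_T}+2V_T+f_1(q_1)-f_1(x_1^*).$$

Combining this greedy strategy with a path-length learner was proposed in [24].

## V. Conclusion

One first-order algorithm adapts to prediction error, comparator oscillation and loss variability, locally in time and with no logarithmic overhead. Its guarantees are minimax optimal up to constants for the classes in Propositions 5 and 6 and Corollary 7. We do not know whether the concave program in each round can be replaced by a fixed number of mirror steps per module. We also leave open the best rate in terms of $V_T$ when the dimension is small.

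## Appendix: Proofs

***Proof of Lemma 1.*** Suppose $w^+$ minimizes $\langle g,w\rangle+\sum_i\alpha_i\mathcal D(w,\bar w_i)$ over $\mathcal K$, where the $\alpha_i\ge0$ are not all zero. First-order optimality gives, for all $x\in\mathcal K$,

$$\langle g,w^+-x\rangle\le\sum_i\alpha_i\big[\mathcal D(x,\bar w_i)-\mathcal D(w^+,\bar w_i)-\mathcal D(x,w^+)\big].$$

For the entropy all iterates have positive coordinates, so this holds there too. Apply it to (3) with $x=\hat w_t$ and to (4) with $x=u_t$:

$$\langle m_t,w_t-\hat w_t\rangle+\kappa_t\le\beta_{t-1}\big[\mathcal D(\hat w_t,\hat w_{t-1})-\mathcal D(\hat w_t,w_t)\big],$$

$$\langle\ell_t,\hat w_t-u_t\rangle\le\beta_{t-1}\big[\mathcal D(u_t,\hat w_{t-1})-\mathcal D(\hat w_t,\hat w_{t-1})\big]-\beta_t\mathcal D(u_t,\hat w_t)+(\beta_t-\beta_{t-1})R^2 .$$

Let $\delta_t=\|w_t-\hat w_t\|\le3R$. Add the two inequalities to $\langle\ell_t-m_t,w_t-\hat w_t\rangle\le\sigma_t\delta_t$, and use $\mathcal D(\hat w_t,w_t)\ge\delta_t^2/2$. This yields

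$$\langle\ell_t,w_t-u_t\rangle+\kappa_t\le\beta_{t-1}\mathcal D(u_t,\hat w_{t-1})-\beta_t\mathcal D(u_t,\hat w_t)+(\beta_t-\beta_{t-1})R^2+\zeta_t,$$

where $\zeta_t=\max\{0,\ \sigma_t\delta_t-\beta_{t-1}\delta_t^2/2\}$.

Summed over $I$, the first three terms on the right are at most

$$\beta_eR^2+\sum_{t=s+2}^e\beta_{t-1}\big[\mathcal D(u_t,\hat w_{t-1})-\mathcal D(u_{t-1},\hat w_{t-1})\big]\le\beta_e\big(R^2+\gamma C_I(u)\big).$$

The sum of brackets vanishes if $u$ is constant.

For the last term, put $A_t=(\sum_{r=s+1}^t\sigma_r^2)^{1/2}$, so that $\beta_{t-1}\ge A_{t-1}/R$. Then $\zeta_t\le3R\sigma_t$ and $2A_{t-1}\zeta_t\le R\sigma_t^2$. Hence

$$\zeta_t(A_t+A_{t-1})\le\zeta_t(2A_{t-1}+\sigma_t)\le4R\sigma_t^2,$$

that is, $\zeta_t\le4R(A_t-A_{t-1})$. These terms sum to at most $4R\sqrt{S_I}$. Since $\beta_e=\sqrt{S_I}/R$, the lemma follows. ∎

***Proof of Lemma 2.*** Fix the round and drop the index $t$ from $\phi$, $\Psi$, $z$ and $\pi$.

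*Concavity.* Call a pair of maps $(z(\cdot),\pi(\cdot))$ *consistent* if both are continuous and

$$\langle m',z(m')\rangle+\pi(m')\le\langle m',z(m)\rangle+\pi(m)\qquad\text{for all }m,m'.$$

The minimizer in (3) is unique, hence continuous in the hint. Its minimality shows that every base pair is consistent. The output of a module satisfies

$$\langle m,z\rangle+\pi=\min_{\lambda\in[0,1]}\Big\{(1-\lambda)\big[\langle m,y\rangle+\nu\big]+\lambda\big[\langle m,z'\rangle+\pi'\big]+P(\lambda)\Big\},\tag{7}$$

where all pairs are evaluated at $m$, and the penalty $P$ of the weight tracker does not depend on $m$.

Write (7) at $m'$ and substitute the weight chosen at $m$. Consistency of the base and input pairs then gives consistency of the output. By induction the bottom output is consistent, so

$$\langle m'-m,z(m')\rangle\le\phi(m')-\phi(m)\le\langle m'-m,z(m)\rangle .$$

Thus $\phi$ is concave and differentiable, with $\nabla\phi=z$. The function $\chi(m)=\max_{x\in\mathcal X}\{\langle m,x\rangle-\hat f_t(x)\}$ is convex, so $\Psi=\phi-\chi$ is concave.

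*Attainment.* Let $E$ be the span of $\mathcal K-\mathcal K$. Adding a vector $n\perp E$ to $m$ increases both $\phi$ and $\chi$ by $\langle n,x_0\rangle$. It therefore suffices to maximize over $E$.

Taking $\lambda=0$ in (7) for module $0$ gives $\phi(m)\le B+\min_{y\in\mathcal Y}\langle m,y\rangle$, where $B<\infty$ does not depend on $m$. For any $\bar x\in\mathcal X$ we have $\mathcal Y\supseteq\bar x+3(\mathcal K-\mathcal K)$, and so

$$\Psi(m)\le B+\hat f_t(\bar x)-3\max_{w\in\mathcal K-\mathcal K}\langle m,w\rangle .$$

The right side tends to $-\infty$ as $m\to\infty$ in $E$. Hence a maximizer exists.

*Feasibility.* At a maximizer, $x_t=\nabla\phi(m_t)\in\partial\chi(m_t)$. By Fenchel duality, $x_t$ lies in $\mathcal X$ and maximizes $\langle m_t,x\rangle-\hat f_t(x)$ there. Therefore $\langle m_t-M_t,x_t-x\rangle\ge0$ for all $x\in\mathcal X$, and

$$f_t(x_t)-f_t(x)\le\langle\nabla_t,x_t-x\rangle\le\langle\ell_t,x_t-x\rangle.\qquad∎$$

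***Proof of Lemma 3.*** Give module $0$ the finite rank $h_0$ defined by $2^{h_0-1}\le\tau_T<2^{h_0}$. This exceeds every other rank, so the run is unchanged. For $0\le s<T$, module $s$ is active on $I_s=\{s+1,\dots,e_s\}$. Here $e_s$ is the first $t>s$ with $h_t>h_s$, or $T$ if there is none. Put $\omega_s=2^{(h_s+1)/2}$.

*Step 1: the clock.* For $s\ge1$, the interval $(\tau_{s-1},\tau_s]$ contains an odd multiple $n_s2^{h_s}$ of $2^{h_s}$, while $(\tau_{s-1},\tau_{e_s-1}]$ contains no multiple of $2^{h_s+1}$. Consequently

$$n_s2^{h_s}\le\tau_s\le\tau_{e_s-1}<(n_s+1)2^{h_s},\qquad \tau_{e_s-1}-\tau_{s-1}<\omega_s^2.\tag{8}$$

In particular, $\sigma_s\le\omega_s$, and $h_t<h_s$ whenever $s<t<e_s$. Since $e_s^{-4}\le\sigma_s^2$, we also have

$$\sum_{s<t<e_s}\sigma_t^2+e_s^{-4}\le\omega_s^2.\tag{9}$$

This holds for $s=0$ as well, because the left side is then at most $\tau_T$.

Two odd multiples of $2^i$ enclose a multiple of $2^{i+1}$, so the ranks on the stack are distinct. After round $t$, apart from module $0$, they lie between $h_t>-4\log_2t-1$ and $\log_2\tau_t\le\log_2(2D_t+3)$. This proves the bound on the size of the stack.

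*Step 2: one module.* The error in the last round of a module may be much larger than $\omega_s$, so we leave it out of that module's account. Define $\ell^s_t=\ell_t$ for $t<e_s$ and $\ell^s_{e_s}=m_{e_s}$. With $(z^s_t,\pi^s_t)$ the output of module $s$ at the hint $m_t$, set

$$\rho(s)=\sum_{t\in I_s}\big(\langle\ell^s_t,z^s_t-v_t\rangle+\pi^s_t\big).$$

Define $\rho^{\rm base}(s)$ and $\rho^{\rm in}(s)$ in the same way from its base and input pairs.

The answers of the module on $I_s$ do not depend on its last update. We may therefore apply Lemma 1 as if that update had used $(m_{e_s},e_s^{-2})$ in place of $(\ell_{e_s},\sigma_{e_s})$. By (9), the factor $\sqrt{S_I}$ in that lemma is then at most $\omega_s$. Comparing the weight tracker with the constants $0$ and $1$ gives

$$\rho(s)\le40R\omega_s+\min\{\rho^{\rm base}(s),\ \rho^{\rm in}(s)\}.\tag{10}$$

Call $s$ *calm* if $I_s$ lies in one cell of $\mathcal P$, and *split* otherwise. If $s$ is calm, write $v_t=4a_t-3b_t$ on $I_s$, where either $a_t,b_t\in\mathcal K$ are constant or $a_t=b_t=v_t$. Lemma 1 gives $\rho^{\rm base}(s)\le7\cdot6R\omega_s$, and so

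$$\rho(s)\le82R\omega_s\qquad\text{for calm }s.\tag{11}$$

*Step 3: the recursion.* Let $s$ be split, so that $e_s>s+1$. Define its *children* by $k_1=s+1$ and $k_{j+1}=e_{k_j}$, stopping at the first $J$ with $e_{k_J}=e_s$. By Step 1, $h_{k_1}<\dots<h_{k_J}<h_s$. Hence

$$\sum_j\omega_{k_j}\le\frac{\omega_s}{\sqrt2-1}.$$

The interval $I_s$ is the disjoint union of $\{s+1\},I_{k_1},\dots,I_{k_J}$. On $I_{k_j}$, module $k_j$ lies directly above module $s$ and supplies its input.

In round $s+1$ the input is the base pair of the new module $s$. Minimality in (3) gives

$$\langle m_{s+1},y-v_{s+1}\rangle+\nu\le7\beta_sR^2\le7R\sigma_{k_1}\le7R\omega_s .$$

This expression and the $\rho(k_j)$ add up to $\rho^{\rm in}(s)$, except that they use $m_t$ instead of $\ell_t$ in rounds $k_1,\dots,k_J$. Restoring $\ell_t$ in round $k_j$ costs at most $20R\sigma_{k_j}\le20R\omega_{k_j}$. By (10) and (11),

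$$\rho(s)\le47R\omega_s+102R\sum_j\omega_{k_j}+\sum_{j:\,k_j\text{ split}}\rho(k_j)\le300R\omega_s+\sum_{j:\,k_j\text{ split}}\rho(k_j).$$

Each module has at most one parent. Unrolling the recursion, or using (11) if module $0$ is calm, gives

$$\rho(0)\le300R\Big(\omega_0+\sum_{s\ge1\text{ split}}\omega_s\Big).\tag{12}$$

*Step 4: counting split modules.* Fix $i\in\mathbb Z$. For each split $s\ge1$ of rank $i$, choose a right endpoint $t_s$ of a cell with $s<t_s<e_s$. By (8), $\tau_{t_s}\in[n_s2^i,(n_s+1)2^i)$.

The $n_s$ are distinct positive odd integers. Thus the points $\tau_{t_s}$, together with $0$, are at least $2^i$ apart. The cells between two consecutive such points satisfy $\sum S_I\ge2^i$, and hence $\sum\min\{1,2^{-i}S_I\}\ge1$.

It follows that at most $\sum_{I\in\mathcal P}\min\{1,2^{-i}S_I\}$ split modules $s\ge1$ have rank $i$. Summing two geometric series,

$$\sum_{s\ge1\text{ split}}\omega_s\le\sum_{I\in\mathcal P}\sum_{i\in\mathbb Z}2^{(i+1)/2}\min\{1,2^{-i}S_I\}\le10\sum_{I\in\mathcal P}\sqrt{S_I}.$$

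Also $\omega_0\le2\sqrt{\tau_T}\le2\sum_I\sqrt{S_I}$. The sum in the lemma is at most $\rho(0)+20R\sigma_T$, so by (12) it is at most $3620R\sum_I\sqrt{S_I}$. Finally, $\sqrt{S_I}\le\sqrt{D_I}+\sum_{t\in I}t^{-2}$, which gives $\sum_I\sqrt{S_I}\le L(\mathcal P)+2$. ∎

***Proof of Theorem 4.*** We begin with (5). Let $\mathcal P_j$ attain $\Lambda_{2^{-j}}(u)$ for $j\ge0$. By subadditivity of the square root we may take $\mathcal P_0=\{[T]\}$. Let $u^j_t$ be the value of $u$ in the first round of the cell of $\mathcal P_j$ containing $t$. Then $u^0_t=u_1$ and $|u^j_t-u_t|_{\mathcal K}\le2^{-j}$. For $j\ge1$ define

$$v^j_t=u_1+2^j\big(u^j_t-u^{j-1}_t\big).$$

Since $|u^j_t-u^{j-1}_t|_{\mathcal K}\le3\cdot2^{-j}$, we have $v^j_t\in\mathcal Y$. Telescoping gives $u_t=\sum_{j\ge1}2^{-j}v^j_t$.

The sequence $v^j$ is constant on the cells of the common refinement of $\mathcal P_j$ and $\mathcal P_{j-1}$. Each such cell is an initial segment of a cell of one of the two partitions, and distinct cells have distinct left endpoints. So the refinement costs at most $L(\mathcal P_j)+L(\mathcal P_{j-1})$. Prices are nonnegative, and Lemmas 2 and 3 give

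$$\mathbf{Reg}^d_T(u)\le\sum_{j\ge1}2^{-j}\sum_{t=1}^T\langle\ell_t,x_t-v^j_t\rangle\le c_0R\Big(2+\frac32\sum_{j\ge0}2^{-j}L(\mathcal P_j)\Big).$$

Because $\Lambda_\epsilon$ is nonincreasing in $\epsilon$, we have $2^{-j}L(\mathcal P_j)\le2\int_{2^{-j-1}}^{2^{-j}}\Lambda_\epsilon(u)\,d\epsilon$. The regret is therefore at most $c_0R(2+3\Gamma_T(u))$.

For (6), we subdivide each cell $I$ and define a sequence $v$ in $\mathcal X$ on it. If $D_I=0$, use singletons and $v=u$, at zero cost. Otherwise, use the construction below that corresponds to the smaller entry of the minimum.

*Path length.* Set $v=u$, and cut $I$ from left to right into maximal intervals $J$ with $\gamma C_J(u)\le R^2$. Each interval but the last, together with the step leaving it, has path length above $R^2/\gamma$. So there are at most $1+\gamma C_I(u)/R^2$ intervals. By Cauchy–Schwarz,

$$R\sum_J\sqrt{D_J}\le R\sqrt{D_I}+\sqrt{\gamma D_IC_I(u)}.$$

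*Variability.* We use the batching argument of [3], [6]. Let $\epsilon=(R^2D_IV_I/|I|^2)^{1/3}$, and cut $I$ into maximal intervals $J$ with $V_J\le\epsilon$. There are at most $1+V_I/\epsilon$ of them, and only one if $V_I=0$. Hence

$$R\sum_J\sqrt{D_J}\le R\sqrt{D_I}+(R^2D_I|I|V_I)^{1/3}.$$

On an interval $J$ with first round $s$, set $v_t=x_s^*$. Then

$$f_t(v_t)\le f_s(x^*_s)+\epsilon\le f_s(u_t)+\epsilon\le f_t(u_t)+2\epsilon .$$

Replacing $u$ by $v$ on $I$ thus costs at most $2\epsilon|I|=2(R^2D_I|I|V_I)^{1/3}$.

Applying Lemmas 2 and 3 to $v$ and the refined partition proves (6). ∎

***Proof of Proposition 5.*** For $u\in\mathcal U$ and $\epsilon\in[2^{-j},2^{-j+1})$ we have $\Lambda_\epsilon(u)\le L(\mathcal Q_j)$. Hence $\Gamma_T(u)\le Q$.

Let $f_t(x)=\xi_tg_tx$ with independent uniform signs $\xi_t$. Every learner has expected loss zero. With $I_j(t)$ the cell of $\mathcal Q_j$ containing $t$, set

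$$u_t=-\sum_{j\ge1}2^{-j}\operatorname{sgn}\Big(\sum_{r\in I_j(t)}\xi_rg_r\Big).$$

On a cell of $\mathcal Q_j$ the first $j$ terms are constant, so $u$ varies there by at most $2\cdot2^{-j}$. Since $|w|_{\mathcal K}=|w|/2$, we have $u\in\mathcal U$. Khintchine's inequality, $\mathbb E|\sum_t\xi_ta_t|\ge\|a\|_2/\sqrt2$, gives

$$\mathbb E\,\mathbf{Reg}^d_T(u)=\sum_{j\ge1}2^{-j}\sum_{I\in\mathcal Q_j}\mathbb E\Big|\sum_{t\in I}\xi_tg_t\Big|\ge\frac Q{\sqrt2}.$$

Some fixed choice of signs does at least as well as the average. ∎

***Proof of Proposition 6.*** We repeat, in blocks, a sign-guessing instance of the kind used for oracle lower bounds in [22]. Put

$$\sigma=\sqrt{D/T},\qquad n=\min\Big\{T,\ \big\lceil\max\{2T/C,\ (\sigma T/V)^{2/3}\}\big\rceil\Big\},\qquad d=4n,\qquad r=d^{-1/2}.$$

Cut $[T]$ into blocks of length $n$, the last possibly shorter. For each block draw an independent uniform $\theta\in\{\pm1\}^d$, and use the loss $f(x)=\sigma\|x-r\theta\|_\infty$ throughout that block. Its minimum is zero, attained only at $r\theta\in\mathcal X$.

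Given $x$, order the coordinates by decreasing $|x[i]|$, breaking ties by index. Return the subgradient $\sigma\operatorname{sgn}(x[j]-r\theta[j])\,\mathbf e_j$, where $j$ is the first coordinate attaining the norm and $\operatorname{sgn}0=1$. Then $D_T=D$.

If $n=T$, the loss never changes. Otherwise it changes fewer than $T/n$ times, so $C_T\le2T/n\le C$ and $V_T\le2r\sigma T/n=\sigma Tn^{-3/2}\le V$.

After each action $x$, reveal the hidden signs in the order above. Stop at the first $i$ with $\theta[i]\ne\operatorname{sgn}x[i]$, or when no hidden sign remains. If such an $i$ is found, then

$$|x[i]-r\theta[i]|=|x[i]|+r\ge|x[j]-r\theta[j]|$$

for every $j$ still hidden, and $f(x)\ge\sigma r$. In either case the feedback is a function of $x$ and the revealed signs. The hidden signs therefore remain independent and uniform given the past, and each round reveals at most two signs in expectation.

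By Markov's inequality, with probability at least $1/2$ some sign is still hidden when the block ends. On that event, every round of the block costs at least $\sigma r$. So the expected regret is at least

$$\frac{\sigma T}{4\sqrt n}\ge\frac14\max\Big\{\sqrt D,\ \frac12\min\big\{\sqrt{DT},\sqrt{DC},(DTV)^{1/3}\big\}\Big\},$$

where we used $n\le T$ and $\lceil a\rceil\le2\max\{1,a\}$. Now apply $\max\{a,b/2\}\ge(a+b)/3$, and fix signs that do at least as well as the average. ∎

***Proof of Corollary 7.*** Let $W=W_p(u)\le T$. If $W=0$, then $\Gamma_T(u)=\sqrt{D_T}$, so assume $W>0$. Open a new cell whenever $u_t$ is more than $\epsilon/2$ from the first value of the current cell. This gives an $\epsilon$-flat partition with at most $\min\{T,\,1+W(2/\epsilon)^p\}$ cells. Use Cauchy–Schwarz and split the integral (2) at $\epsilon_0=(W/T)^{1/p}$:

$$\Gamma_T(u)\le\sqrt{D_T}\Big(1+\epsilon_0\sqrt T+2^{p/2}\sqrt W\int_{\epsilon_0}^1\epsilon^{-p/2}d\epsilon\Big)\le c_p\sqrt{D_T}\,\big(1+\Phi_p(W)\big).$$

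The upper bound now follows from (5).

For the converse, take $M_t=0$ and $f_t(x)=\sigma\xi_tx$, with $\sigma=\sqrt{D/T}$ and independent uniform signs. The learner's expected loss is zero.

*Any $p$.* Use $\lfloor W\rfloor$ blocks of nearly equal length, and let $u$ be the better of $\pm1$ on each. Then $W_p(u)\le W$, and Khintchine's inequality gives expected regret at least $c\sqrt{DW}$.

*The case $p>2$.* Take $u_t=-(W/T)^{1/p}\xi_t$. Then $W_p(u)\le W$, and the expected regret is $\sqrt D\,\Phi_p(W)$.

*The case $p=2$.* For each $n=2,4,8,\dots$ with $n\le T/W$, cut $[T]$ into $\lfloor T/n\rfloor$ blocks of length $n$ and a remainder. Let $w^n$ vanish on the remainder and equal

$$\pm n^{-1/2}\,(1,2,\dots,n/2,\,n/2,\dots,2,1)$$

on each block, with the sign that gives the smaller loss. Then $|w^n_t|\le\sqrt n/2$ and $|w_t^n-w^n_s|\le\min\{\sqrt n,\ 2|t-s|/\sqrt n\}$. The last expression sums over $n$ to at most $12\sqrt{|t-s|}$.

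Hence $u=\frac16\sqrt{W/T}\sum_nw^n$ takes values in $[-1,1]$ and satisfies $|u_t-u_s|_{\mathcal K}^2\le W|t-s|/T$. In particular, $W_2(u)\le W$.

By Khintchine's inequality, $w^n$ has expected loss at most $-\sigma n/5$ on each block. Its blocks cover at least $T/2$ rounds. The expected regret against $u$ is therefore at least $\frac1{60}\sqrt{DW}\lfloor\log_2(T/W)\rfloor$. Together with the bound for any $p$, this proves the claim. ∎

***Proof of Corollary 8.*** SOMD is deterministic, so (6) applies to the linear losses fed to it, although they depend on $x_t$. Their prediction errors are $\nabla_t-\nabla_{t-1}$. With $Z_I=\sum_{t\in I}\|x_t-x_{t-1}\|^2$, smoothness gives $\sqrt{D_I}\le\sqrt{G_I}+H\sqrt{Z_I}$. Moreover,

$$\sum_{t=1}^T\langle\nabla\mathcal R(x_t)-\nabla\mathcal R(x_{t-1}),x_t-u_t\rangle=\sum_{t=1}^T\big[\mathcal D(u_t,x_t)-\mathcal D(u_t,x_{t-1})+\mathcal D(x_t,x_{t-1})\big]\ge\frac12\sum_{I\in\mathcal P}Z_I-R^2-\gamma C_T(u).$$

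Writing $r_I=\sqrt{R^2+\gamma C_I(u)}$, we obtain

$$\mathbf{Reg}^d_T(u)\le cR+H\big(R^2+\gamma C_T(u)\big)+\sum_{I\in\mathcal P}\Big(cr_I\sqrt{G_I}+cHr_I\sqrt{Z_I}-\frac H2Z_I\Big).$$

The last two terms of each summand total at most $c^2Hr_I^2/2$, which completes the proof. ∎

***Proof of Corollary 9.*** The pair $(q_t,0)$ is consistent. The proof of Lemma 2 therefore applies, taking weight $1$ in the added module for the attainment step.

Apply Lemma 1 to the added weight tracker. The total priced loss of the new output exceeds neither $\sum_t\langle\ell_t,q_t\rangle$ nor the total priced loss of module $0$ by more than $40R\sqrt{\tau_T}\le40R(2+\sqrt{D_T})$. The first comparison and Lemma 2 bound $\mathbf{Reg}^d_T(q)$. The second shows that Lemma 3 holds for the new output with constant $c_0+40$. The proof of Theorem 4 is then unchanged. ∎
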